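# Fisher-Rao Distance, Rigidity, and Diameter of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of a deep ReLU classifier in its own Fisher-Rao geometry. Liang, Poggio, Rakhlin and Stokes interpret their Fisher-Rao norm as an approximate geodesic distance from the origin. For a logistic classifier with $L$ hidden layers, that norm is at most $L+1$. We prove that the distance itself can be exponential in $L$, and we determine the base up to an additive constant. For fully connected networks of width $k\ge12$ and depth $L\ge7$, on Gaussian inputs of dimension at least $k$, the largest distance from the origin lies between $\frac12(\sqrt k-3)^{L-6}$ and $(\sqrt k)^L\,\mathrm{poly}(k,L)$. The lower bound holds for every curve of distributions in the model, even one that jumps between equivalent parameters. One more layer and two more units per layer bring every such network within distance $3$ of the origin. The main tool is a locking theorem, in which a sharp decision boundary forces every short curve to follow a ray.

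## 1 Introduction

A neural classifier is a family of probability distributions, and the Fisher-Rao metric measures lengths in this family without reference to its parameters. Two basic questions follow: (1) How far from the origin can a network be? (2) Does the answer depend only on the predictor, or also on the architecture through which it must travel?

Liang, Poggio, Rakhlin and Stokes [9] introduced the Fisher-Rao norm $\|\theta\|_{\rm fr}^2=\langle\theta,I_\theta\theta\rangle$ as an invariant measure of complexity. They motivate it as an approximate geodesic distance from the origin [9, Section 3.1]. For Gaussian regression this reading is exact, up to a factor $L+1$. For linear logistic regression on Gaussian inputs it is correct up to an additive constant. Moreover, among all binary classifiers no two are more than $\pi$ apart. One might therefore expect the interpretation to hold for deep classifiers up to an error polynomial in the size of the network.

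We show that the error is exponential in the depth. It is governed by the square root of the number $k^L$ of paths through the network, rather than by the number of parameters.

Earlier work on this geometry concerns the spectrum of the Fisher matrix [8], the volume of logistic regression models [4], and the geodesic widths of least-squares models [17]. The geodesic distance of a network is used in Bayesian inference [10, 14]. We know of no earlier lower bound on the diameter of a neural classifier with Gaussian inputs that grows with the architecture. It is known that a particular curve can be much worse than the best one, as with tempering paths [6], and that doubly exponential coefficients can make a central path exponentially complicated [1]. The difficulty here is to exclude *every* shortcut through a nonconvex, singular model.

Our construction builds on the recovery of ReLU networks from their linear regions [7, 12, 13] and from their decision boundaries [2]. The new step is to make such a recovery constrain distances. When logits have size $\lambda$, a curve of bounded length can move a boundary by only $O(\lambda^{-1/2})$. We hide an arbitrary network behind three consecutive weights of size $\lambda^{-1/3}$. Its contribution to the logit has order one, yet the boundary determines all three weights to vanishing relative error.

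Section 2 constructs networks that are determined by their boundaries. Section 3 defines the distance and gives upper bounds. Section 4 contains the locking theorem and the lower bound. All proofs are in the appendix.

## 2 Geometry of Decision Boundaries

**Definition 1.** Let $\sigma(z)=\max\{z,0\}$. The class $\mathcal F_{k,L}$ consists of the functions
$$f_\theta(x)=\sigma(\cdots\sigma(\sigma(x^TW^0)W^1)\cdots W^{L-1})W^L,\qquad x\in\mathbb R^p,$$
where $W^0\in\mathbb R^{p\times k}$, $W^1,\dots,W^{L-1}\in\mathbb R^{k\times k}$ and $W^L\in\mathbb R^k$.

As in [9], there are no biases, $d$ is the number of parameters, and $N^t_i(x)$ is the input to unit $i$ of hidden layer $t$. Put
$$A_t=W^0\cdots W^{t-1},\qquad b_t=W^t\cdots W^L,\qquad w=W^0\cdots W^L .$$
For a hidden unit $\nu=(t,i)$, let $a_\nu$ be column $i$ of $A_t$, and let $b_\nu$ be entry $i$ of $b_t$.

Where all units are active, $f_\theta$ has gradient $n_0:=w$. Where only $\nu$ is inactive, it has gradient $n_\nu:=w-b_\nu a_\nu$. The identity $w=A_tb_t$, which is the all-active case of [9, Lemma 2.1], gives
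$$\sum_{i=1}^k n_{(t,i)}=(k-1)\,n_0\qquad(1\le t\le L).\tag{2.1}$$

**Definition 2.** Let $p\ge k\ge2$. A parameter is *taut* if:

1. $W^0,\dots,W^{L-1}$ have rank $k$;
2. every $b_\nu$ is nonzero;
3. for each hidden unit $\nu$ there is an $x_\nu$ with $\langle w,x_\nu\rangle=\langle a_\nu,x_\nu\rangle=0$ and $\langle a_\mu,x_\nu\rangle>0$ for all $\mu\ne\nu$.

Thus every unit of a taut network bends the decision boundary at the edge of the all-active region.

Given a taut $\theta_0$, write $w_0=w(\theta_0)$ and remove the rescaling symmetries by setting
$$E=\{\vartheta:\ b_t(\vartheta)=b_t(\theta_0)\text{ for }1\le t\le L,\ \ \langle w(\vartheta),w_0\rangle=|w_0|^2\}.$$
These conditions read $W^L=b_L$, $W^tb_{t+1}=b_t$ and $\langle W^0b_1,w_0\rangle=|w_0|^2$. Hence $E$ is an affine space of dimension $d-kL-1$. We write $\hat n=n/|n|$.

**Lemma 2.1 (Structure in the Boundary).** *Let $\theta_0$ be taut. There are balls $B_\nu\subset\mathbb R^p$, for $\nu=0$ and for each hidden unit, and a constant $C$, such that the following hold for all $\vartheta,\vartheta'$ in a sufficiently small open ball $U\subset E$ about $\theta_0$.*

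*(a) On $B_\nu$ we have $f_\vartheta=\langle n_\nu(\vartheta),\cdot\rangle$, with $|n_\nu(\vartheta)|\ge1/C$. The hyperplane $n_\nu(\vartheta)^\perp$ passes within a quarter radius of the center of $B_\nu$.*

*(b) $|\vartheta-\vartheta'|\le C\max_\nu|\hat n_\nu(\vartheta)-\hat n_\nu(\vartheta')|$.*

The next lemma places any network inside a taut one, behind three zero weights.

**Lemma 2.2 (Taut Extension).** *Let $p\ge k\ge4$, $L\ge5$ and $\varepsilon\in(0,1)$. Let $g\in\mathcal F_{k-2,L-4}$, and let $G\subset\{g>0\}$ be compact. There is a taut parameter $\theta_0$ of width $k$ and depth $L$, with $W^L_1>0$, such that:*

*(a) on $G$, $|N_1^{L-3}/g-1|<\varepsilon$ and $N^{L-3}_j<0$ for $j\ge2$;*

*(b) for $t=L-3,L-2,L-1$, we have $W^t_{11}=0$ and $W^t_{1j}<0$ for $j\ge2$.*

Call these three zero entries the *valves*. For every nearby parameter $\vartheta$ whose valves are positive,
$$f_\vartheta=W^{L-3}_{11}\,W^{L-2}_{11}\,W^{L-1}_{11}\,W^L_1\,N_1^{L-3}\quad\text{on }G.\tag{2.2}$$

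## 3 Fisher-Rao Distance and Geometry

### 3.1 Motivation and definition

**The line element.** Throughout, $X\sim N(0,I_p)$ and $\|\cdot\|_2$ is the corresponding $L^2$ norm. A function $f$ defines the classifier
$$\mathbb P_f(Y=1\mid X)=s(f(X)),\qquad s(u)=(1+e^{-u})^{-1},\qquad Y\in\{-1,1\}.$$
Its squared Fisher-Rao line element is
$$\mathbb E\big[s'(f)\,(\mathrm df)^2\big]=\|\mathrm d\,\varphi(f)\|_2^2,\qquad \varphi(u)=2\arctan(e^{u/2})-\tfrac\pi2 .$$
The function $\varphi$ is odd and increases from $-\pi/2$ to $\pi/2$.

**Invariance.** We define distance on the distributions themselves.

**Definition 3.** A *curve* in $\mathcal F_{k,L}$ is a family $(f_t)_{t\in[0,1]}$ in that class for which $t\mapsto\varphi(f_t)$ is continuous in $L^2$. Its *length* is the length of $t\mapsto\varphi(f_t)$ in $L^2$. Let $\operatorname{dist}_{k,L}(f,f')$ be the infimum of the lengths of curves from $f$ to $f'$, and let
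$$\operatorname{Rad}(k,L)=\sup_{f\in\mathcal F_{k,L}}\operatorname{dist}_{k,L}(0,f).$$

Topological statements about $\mathcal F_{k,L}$ refer to $L^2$ convergence of $\varphi(f)$, which is the same as convergence of $f$ in probability. The diameter lies between $\operatorname{Rad}$ and $2\operatorname{Rad}$. Every continuous path of parameters gives a curve, so our lower bounds also hold for the geodesic distance in parameter space.

**Regression.** If instead $Y\mid X\sim N(f(X),1)$, the metric is that of $L^2$. Since $\mathcal F_{k,L}$ is a cone, the distance from the origin is then exactly $\|f_\theta\|_2=\|\theta\|_{\rm fr}/(L+1)$. The phenomena below are specific to classification.

### 3.2 A formula for the ray

Let $\psi(u)=u^2s'(u)$, so that $\psi(u)\le\min\{u^2/4,\ u^2e^{-|u|}\}<1$. With labels drawn from the model, [9, Theorem 3.1] gives
$$\|\theta\|_{\rm fr}=(L+1)\sqrt{\mathbb E\,\psi(f_\theta)}\le L+1 .$$
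The full ray $\{rf_\theta:r>0\}$ has length
$$\Lambda(f_\theta):=\int_0^\infty\sqrt{\mathbb E\,\psi(rf_\theta)}\,\frac{\mathrm dr}r=\int_0^\infty\|\rho\theta\|_{\rm fr}\,\frac{\mathrm d\rho}\rho .$$
The Fisher-Rao norm is therefore a speed: it is the length travelled per unit of logarithmic scale. The total length depends on how many scales the logit occupies.

### 3.3 Paths, norms and distance

**Theorem 3.1 (Counting Paths).** *There is an absolute constant $C$ such that, for all $p,L\ge1$, $k\ge2$ and $f\in\mathcal F_{k,L}$,*
$$\operatorname{dist}_{k,L}(0,f)\le\Lambda(f)\le CL\sqrt{k^{L+1}\log k}.$$

**Proposition 3.1 (Norm Comparison).** *For every $f\in\mathcal F_{k,L}$,*
$$\operatorname{dist}_{k,L}(0,f)\le\tfrac12+\sqrt{\log_+\|f\|_2}.$$

By [9, Theorem 3.2], $\|f\|_2$ can be replaced here by any of the data-dependent spectral, group, path or induced norms of that paper.

## 4 Rigidity and Diameter

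### 4.1 Locking

Fix a taut $\theta_0$ and a ball $U$ as in Lemma 2.1, and put
$$\Sigma=\{\lambda f_\vartheta:\lambda>0,\ \vartheta\in U\}.$$
The first lemma says that changing $\vartheta$ is expensive when $\lambda$ is large. The second says that a curve cannot leave $\Sigma$ at a generic point.

**Lemma 4.1 (Cost of Moving a Boundary).** *The map $(\lambda,\vartheta)\mapsto\lambda f_\vartheta$ is a homeomorphism onto $\Sigma$. There is $c>0$ such that every curve in $\Sigma$ from $\lambda f_\vartheta$ to $\lambda'f_{\vartheta'}$, along which the scale stays at least $\lambda_0\ge1$, has length at least $c\sqrt{\lambda_0}\,|\vartheta-\vartheta'|$.*

Below, *definable* refers to the o-minimal structure $\mathbb R_{\rm an,exp}$. The facts we need about it are listed in the appendix.

**Lemma 4.2 (No Side Exits).** *There is a definable $Z\subset U$ with $\dim Z<\dim E$ such that, for all $\vartheta\in U\setminus Z$ and $\lambda>0$, the set $\Sigma$ contains a neighborhood of $\lambda f_\vartheta$ in $\mathcal F_{k,L}$.*

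**Theorem 4.1 (Locking).** *Let $p\ge k\ge4$ and $L\ge5$. Let $g\in\mathcal F_{k-2,L-4}$, let $G\subset\{g>0\}$ be compact, and let $\varepsilon,r_0\in(0,1)$ and $D<\infty$. There is $f^*\in\mathcal F_{k,L}$ with the following property.*

*For every curve $(f_t)$ that starts at $f^*$ and has length at most $D$, there are $\tau\in(0,1]$ and a continuous $r:[0,\tau]\to[r_0,\infty)$, with $r(0)=1$, such that*
$$\left|\frac{f_t(x)}{r(t)\,g(x)}-1\right|\le\varepsilon\qquad(x\in G,\ t\le\tau),$$
*and either $\tau=1$ or $r(\tau)=r_0$.*

In the worst case, then, no curve does much better than the ray.

**Corollary 4.1 (Rays Determine the Radius).** *For $p\ge k\ge4$ and $L\ge5$,*
$$\tfrac12\sup_{g\in\mathcal F_{k-2,L-4}}\Lambda(g)\ \le\ \operatorname{Rad}(k,L)\ \le\ \sup_{f\in\mathcal F_{k,L}}\Lambda(f).$$

### 4.2 Diameter

We apply the locking theorem to a network whose logit occupies exponentially many scales. It reads digits of its input with the folding maps of [11, 16].

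**Theorem 4.2 (Deep Rectified Classifiers).** *Let $p\ge k\ge12$ and $L\ge7$. Put $\beta=\lfloor\sqrt{k-3}\rfloor-1$ and $m=\beta^{2(L-6)}$. There is $f^*\in\mathcal F_{k,L}$ with*
$$\operatorname{dist}_{k,L}(0,f^*)\ge\tfrac12\sqrt m .$$
*Moreover, every $f\in\mathcal F_{k,L}$ satisfies*
$$\mathbb P_f(Y=-1)\le\frac{2\operatorname{dist}_{k,L}(f^*,f)}{\sqrt m}+\frac1m .\tag{4.1}$$
*Since $\beta>\sqrt k-3$, it follows that*
$$\tfrac12(\sqrt k-3)^{L-6}\ \le\ \operatorname{Rad}(k,L)\ \le\ CL\sqrt{\log k}\,(\sqrt k)^{L+1}.$$

**Remark 4.1.** For $p=k=12$, the network has $O(L)$ parameters and Fisher-Rao norm at most $L+1$, while its distance from the origin is at least $2^{L-7}$.

Inequality (4.1) also limits optimization. Consider any procedure that moves continuously with Fisher-Rao speed at most one, such as normalized natural gradient flow. Started at $f^*$, it needs time at least $\sqrt m/8$ to predict the label $-1$ half of the time, whatever loss it minimizes.

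The distance is not determined by the predictor alone, even approximately.

**Proposition 4.1 (Over-parametrization).** *Every $f\in\mathcal F_{k,L}$ satisfies $\operatorname{dist}_{k+2,L+1}(0,f)\le3$.*

**Remark 4.2.** Liang et al. prove an infinitesimal, approximate invariance of the natural gradient under over-parametrization [9, Appendix A.1]. Theorem 4.2 and Proposition 4.1 rule out a counterpart for distances. A small enlargement of the architecture brings every old network close to the origin, and it creates new networks that are exponentially far away.

## 5 Further Discussion

The Fisher-Rao radius of a ReLU classifier grows by a factor between $\sqrt k-3$ and $\sqrt k$ per layer, asymptotically in the depth. No quantity bounded by a polynomial in the size of the network can therefore approximate the distance from the origin.

The examples are worst-case. Their logits are doubly exponential in the depth, which is unavoidable by Proposition 3.1, and their locks lie on inputs of small probability. We do not claim that every approximation of $f^*$ is far from the origin: a large multiple of $|x_1|$ makes almost the same predictions and lies within distance $3$. We leave open whether all constant-accuracy approximations of some classifier can be exponentially far away. The order of the radius for $L\le6$, and for input dimension much smaller than the width, is also open.

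## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2018.

[2] N. Carlini, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, A. Shamir. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. *Eurocrypt*, 2025.

[3] G. Comte, J.-M. Lion, J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, 2000.

[4] J. Dowty. Volumes of logistic regression models with applications to model selection. arXiv:1408.0881, 2014.

[5] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[6] A. Gelman, X.-L. Meng. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statistical Science*, 1998.

[7] J. E. Grigsby, K. Lindsey, D. Rolnick. Hidden symmetries of ReLU networks. *ICML*, 2023.

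[8] R. Karakida, S. Akaho, S. Amari. Universal statistics of Fisher information in deep neural networks: mean field approach. *AISTATS*, 2019.

[9] T. Liang, T. Poggio, A. Rakhlin, J. Stokes. Fisher-Rao metric, geometry, and complexity of neural networks. *AISTATS*, 2019. arXiv:1711.01530.

[10] M. Miani. Calibrating your confidence requires thinking of all the ways you could be wrong. arXiv:2611.08997, 2026.

[11] G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

[12] M. Phuong, C. Lampert. Functional vs. parametric equivalence of ReLU networks. *ICLR*, 2020.

[13] D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.

[14] H. Roy, M. Miani, et al. Reparameterization invariance in approximate Bayesian inference. *NeurIPS*, 2024.

[15] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.

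[16] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[17] M. Transtrum, B. Machta, J. Sethna. Geometry of nonlinear least squares with applications to sloppy models and optimization. *Phys. Rev. E*, 2011.

[18] L. van den Dries, A. Macintyre, D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.*, 1994.

[19] T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.

## A Proofs

### Proof of Lemma 2.1

(a) At $x_\nu$ all the numbers $\langle a_\mu,x_\nu\rangle$ are nonnegative, so they are the actual inputs to the units. The vector $n_\nu$ is the sum of $b_\mu a_\mu$ over the other units $\mu$ in the layer of $\nu$. It is therefore linearly independent of $a_\nu$.

Move $x_\nu$ slightly in a direction orthogonal to $n_\nu$ that decreases $\langle a_\nu,\cdot\rangle$. This gives a point $y_\nu\in n_\nu^\perp$ at which unit $\nu$ has negative input and every other unit has positive input. For $\nu=0$, take $y_0=x_\mu+x_{\mu'}$ with $\mu\ne\mu'$. Then $y_0\in n_0^\perp$, and all inputs are positive there.

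These strict signs persist on a small ball $B_\nu$ about $y_\nu$ for all $\vartheta$ near $\theta_0$. Continuity of $n_\nu(\vartheta)$ gives the rest of (a).

(b) We recover $\vartheta\in E$ from its unit normals. First,
$$n_0=|w_0|^2\,\hat n_0/\langle\hat n_0,w_0\rangle .$$
In each layer, the vectors $n_{(t,i)}$ are obtained from the independent vectors $b_{(t,i)}a_{(t,i)}$ by the invertible matrix $\mathbf 1\mathbf 1^T-I$. They are thus independent, and (2.1) determines their lengths as the coefficients of $(k-1)n_0$ in the vectors $\hat n_{(t,i)}$. Finally,
$$a_\nu=(n_0-n_\nu)/b_\nu,\qquad W^0=A_1,\qquad W^t=A_t^+A_{t+1},\qquad W^L=b_L .$$
The pseudo-inverse is smooth at matrices of full column rank. These steps therefore define a smooth, hence Lipschitz, map on a small ball about the tuple of unit normals of $\theta_0$. ∎

### Proof of Lemma 2.2

*Step 1: the rows that matter on $G$.* Let $V^0,\dots,V^{L-4}$ be the weights of $g$, and take $W^0=(V^0,0,0)$ for now. For $1\le t\le L-4$, prescribe a target for the first $k-2$ rows of $W^t$: the matrix $V^t$, followed by as many columns of $-1$'s as are needed.

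Suppose the targets are met, and let $x\in G$. Since $g(x)>0$, each hidden layer of $g$ has a unit with positive output. By induction on the layer, every unit with a column of $-1$'s has negative input. So the last two units of layers $1,\dots,L-4$ output zero, and the last two rows of $W^1,\dots,W^{L-4}$ have no effect.

By compactness, there is $\delta>0$ such that these strict signs and (a) hold whenever the first $k-2$ rows are within $\delta$ of their targets. This $\delta$ does not depend on the last two rows.

*Step 2: placing all units on a cone.* Let
$$\mathcal K=\{(c_0,\bar c)\in\mathbb R\times\mathbb R^{k-2}:c_0=|\bar c|>0\}.$$
For $c\in\mathcal K$, put $c^*=(c_0,-\bar c)$. Then $\langle c^*,c'\rangle\ge0$ for all $c'\in\mathcal K$, with equality exactly when $c'$ is parallel to $c$. Since $k-2\ge2$, the function $|\bar c|$ is not linear on any open set. Hence every proper linear subspace meets $\mathcal K$ in a relatively closed, nowhere dense set.

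We construct $(k-1)\times k$ matrices $Q_1,\dots,Q_L$ and invertible matrices $W^t$ with $Q_{t+1}=Q_tW^t$, such that:

- all columns of all the $Q_t$ lie in $\mathcal K$, and no two are parallel;
- any $k-1$ columns of one $Q_t$ are independent.

Choose the columns of $Q_1$ generically in $\mathcal K$. Given $Q_t$, let $S=\{v\in\mathbb R^k:Q_tv\in\mathcal K\}$. A linear isomorphism carries $S$ to $\mathcal K\times\mathbb R$, so proper subspaces also meet $S$ in relatively closed, nowhere dense sets.

The first $k-2$ coordinates of a point of $S$ can be prescribed arbitrarily. Indeed, as the last two coordinates vary, $Q_tv$ sweeps out an affine plane. This plane contains a line that misses the origin and whose direction is the sum of the last two columns of $Q_t$. That direction is interior to the solid cone $\{c_0\ge|\bar c|\}$, so the line crosses $\mathcal K$.

For $t\le L-4$, choose the columns of $W^t$ one at a time in $S$, so that the first $k-2$ rows are within $\delta$ of the target. At each choice, avoid the span of the preceding columns of $W^t$. Also avoid the preimage under $Q_t$ of the span of any $k-2$ or fewer vectors of $\mathcal K$ already chosen. These are finitely many proper subspaces, so the choice is possible, and it gives the required properties.

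For $t\ge L-3$, first choose $c\in\mathcal K$ not parallel to any earlier column. Columns $2,\dots,k$ of $Q_t$ form a basis, so $Q_tv=c$ for some $v$ with $v_1=0$. Take this $v$ as the first column of $W^t$. Choose the other columns as before, with negative first coordinate. This gives (b).

*Step 3: tautness.* Let $W^L$ span the kernel of $Q_L$. Then $b_t$ is a nonzero vector in the kernel of $Q_t$. Any $k-1$ columns of $Q_t$ are independent, so every entry of $b_t$ is nonzero. Choose the sign of $W^L$ so that $W_1^L>0$.

Now perturb $W^0$ to have rank $k$, by so little that (a) still holds. Let $c_\nu$ be the column of $Q_t$ belonging to the unit $\nu=(t,i)$, and solve $x_\nu^TW^0=(c_\nu^*)^TQ_1$. Then
$$\langle a_\mu,x_\nu\rangle=\langle c_\nu^*,c_\mu\rangle,\qquad\langle w,x_\nu\rangle=(c_\nu^*)^TQ_LW^L=0 .$$
The first quantity is zero for $\mu=\nu$ and positive otherwise. ∎

### Proof of Theorem 3.1

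The segment from $0$ to $f$ is part of the ray, which gives the first inequality. Let $p_j=\mathbb P(e^j\le|f|<e^{j+1})$. Then
$$\sqrt{\mathbb E\,\psi(rf)}\le\sum_{j\in\mathbb Z}\sqrt{p_j}\;re^{j+1}\exp(-re^j/2),$$
and integration gives $\Lambda(f)\le2e\sum_j\sqrt{p_j}$.

Write $f(x)=\langle v(x),x\rangle$, where $v(x)$ is determined by the activation pattern. It takes at most $2^{kL}$ values. Each value is a subset sum of $M=k^L$ fixed vectors, one for each path through the hidden layers. On $\{f\ne0\}$, put
$$H=\lfloor\log|v|\rfloor,\qquad\Delta=\lfloor\log|f|\rfloor-H .$$

We first bound the number $q$ of values of $H$, by a vector form of a lemma of Goemans (see [19]). Taking every other value gives $q'=\lceil q/2\rceil$ subset sums whose lengths increase by factors greater than $e$. The $2^{q'}$ subset sums of these vectors are distinct. Each is a combination of the $M$ fixed vectors with coefficients in $\{0,\dots,q'\}$. Therefore $2^{q'}\le(q'+1)^M$, and so $q\le CM\log M$.

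If $\Delta=z$, then $|\langle v,X\rangle|/|v|$ lies in $(e^{z-1},e^{z+1})$. For fixed $v$ this has probability at most $e^{1-|z|}$. A union bound gives $\mathbb P(\Delta=z)\le2^{kL}e^{1-|z|}$. Using this bound for $|z|>kL$ and Cauchy–Schwarz for the other terms, we obtain
$$\sum_j\sqrt{p_j}\le\sum_z\sum_i\sqrt{\mathbb P(H=i,\Delta=z)}\le\sqrt q\sum_z\sqrt{\mathbb P(\Delta=z)}\le C\sqrt{q\,kL}.$$
Substituting the bound on $q$ completes the proof. ∎

### Proof of Proposition 3.1

Let $R=\max\{1,\|f\|_2\}$. The part $0\le r\le1/R$ of the ray has length at most $1/2$, since $\psi(u)\le u^2/4$. By Cauchy–Schwarz, the square of the length of the part $1/R\le r\le1$ is at most
$$\log R\cdot\mathbb E\int_0^\infty\psi(rf)\,\frac{\mathrm dr}r\le\log R\int_0^\infty u\,s'(u)\,\mathrm du=\log R\cdot\log2 .\qquad∎$$

### Proof of Lemma 4.1

The restriction of $\lambda f_\vartheta$ to $B_\nu$ determines $\lambda n_\nu(\vartheta)$ continuously. Lemma 2.1(b) then recovers $\vartheta$, and $\lambda=\langle\lambda n_0,w_0\rangle/|w_0|^2$. So the map is a homeomorphism.

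Take a curve of finite length, parametrized by arclength, and fix $\nu$. On $B_\nu$ the curve equals $\langle n(t),\cdot\rangle$ with $n(t)$ continuous. The map $n\mapsto\varphi(\langle n,\cdot\rangle)\in L^2(B_\nu)$ is $C^1$ with injective differential, so it is locally bi-Lipschitz. Hence $n(t)$ is Lipschitz.

Write $n=\rho u$ with $|u|=1$. Then $\dot u\perp u$ and $\rho\ge\lambda_0/C$. Let $\alpha$ be a quarter of the radius of $B_\nu$. By Lemma 2.1(a), $B_\nu$ contains a cylinder $\{zu+y:|z|\le\alpha,\ y\in B'\}$, where $B'$ is a ball of radius $\alpha$ in $u^\perp$. The Gaussian density is bounded below on $B_\nu$, so the squared speed of the curve is at least a constant times
$$\int_{-\alpha}^{\alpha}\int_{B'}s'(\rho z)\,\big(\dot\rho z+\rho\langle\dot u,y\rangle\big)^2\,\mathrm dy\,\mathrm dz .$$
The cross term is odd in $z$ and integrates to zero. The integral is therefore at least
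$$\rho\,\big(s(\alpha\rho)-s(-\alpha\rho)\big)\int_{B'}\langle\dot u,y\rangle^2\,\mathrm dy\ \ge\ c\,\lambda_0|\dot u|^2 .$$
Thus the length is at least a constant times $\sqrt{\lambda_0}\,|\hat n_\nu(\vartheta)-\hat n_\nu(\vartheta')|$. This holds for every $\nu$, and Lemma 2.1(b) finishes the proof. ∎

### Proof of Lemma 4.2

The structure $\mathbb R_{\rm an,exp}$ is o-minimal [18]. The integral over a cube of a bounded semialgebraic function is a definable function of the remaining variables [3]. We also use the following facts about definable sets and maps [5, Chapter 4].

- Maps do not increase dimension, and injective maps preserve it.
- A set fibered over $\mathbb R^a$ with fibers of dimension at most $b$ has dimension at most $a+b$.
- A subset of $\mathbb R^a$ has dimension $a$ if and only if it has interior.
- The frontier $\bar A\setminus A$ of a nonempty set $A$ has smaller dimension than $A$.

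We first embed $\mathcal F=\mathcal F_{k,L}$ in a Euclidean space, by a dimension count in the style of Sontag [15]. For $u\in(-1,1)^p$, let
$$J_u(f)=\int_{[-1,1]^p}\frac{f(x)}{1+|f(x)|}\cdot\frac{\mathrm dx}{p+1-\langle u,x\rangle}.$$
This is continuous in $f$, and $J_u(f_\theta)$ is definable in $(\theta,u)$.

If $f\ne f'$, then $J_u(f)-J_u(f')$ is analytic in $u$. Its Taylor coefficients at $0$ are nonzero multiples of the moments of a nonzero continuous function on the cube, so they do not all vanish. Its zero set therefore has dimension at most $p-1$.

Put $q=2d+1$. Consider the tuples $(\theta,\theta',u_1,\dots,u_q)$ with $f_\theta\ne f_{\theta'}$ and $J_{u_i}(f_\theta)=J_{u_i}(f_{\theta'})$ for all $i$. They form a set of dimension at most $2d+q(p-1)<qp$. Choose $(u_1,\dots,u_q)$ outside its projection. Then $J=(J_{u_1},\dots,J_{u_q})$ is continuous and injective on $\mathcal F$.

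Every function in $\mathcal F$ has a parameter in which each hidden unit has an incoming vector of length one. To see this, rescale layer by layer; if an incoming vector is zero, replace it by a unit vector and set the outgoing weights to zero. Hence
$$\dim J(\mathcal F)\le d-kL=\dim E+1 .$$
The frontier $\partial A$ of $A=J(\mathcal F)\setminus J(\Sigma)$ thus has dimension at most $\dim E$. Define
$$Z=\{\vartheta\in U:J(\lambda f_\vartheta)\in\partial A\text{ for all }\lambda>0\}.$$
The set $(0,\infty)\times Z$ injects definably into $\partial A$, so $\dim Z<\dim E$.

Suppose that $\lambda f_\vartheta\in\Sigma$ is a limit of functions in $\mathcal F\setminus\Sigma$. Both $\mathcal F$ and $\Sigma$ are invariant under positive scaling, so the same is true of every positive multiple of $f_\vartheta$. Continuity and injectivity of $J$ then give $\vartheta\in Z$. ∎

### Proof of Theorem 4.1

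Take $\theta_0$ from Lemma 2.2, with $\varepsilon/3$ in place of $\varepsilon$. Choose $U$ so small that the strict inequalities of that lemma hold throughout $U$, and take $Z$ from Lemma 4.2.

*Choosing a direction.* Consider the directions $\xi\in E-\theta_0$ whose three valve entries are positive. They form an open set. It is nonempty, because the only constraint on a valve layer is $\xi^tb_{t+1}=0$, and $b_{t+1}$ has a nonzero second entry.

The definable set $\{(\xi,\kappa):\kappa>0,\ \theta_0+\kappa\xi\in Z\}$ has dimension at most $\dim Z+1$. Its frontier therefore has dimension less than $\dim E$. So we can choose $\xi$ with positive valve entries such that $(\xi,0)$ lies outside its closure. There is then $\eta>0$ such that, for directions $\xi'\in E-\theta_0$,
$$\theta_0+\kappa\xi'\in U\setminus Z\qquad\text{whenever }|\xi'-\xi|\le\eta\text{ and }0<\kappa\le\eta .$$
Let $\Pi(\xi')$ be the product of the three valve entries of $\xi'$. Decrease $\eta$ so that these entries stay positive and $|\Pi(\xi')/\Pi(\xi)-1|\le\varepsilon/3$.

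*The tube.* For a small $\kappa$, put
$$\lambda^*=\frac1{\kappa^3\,\Pi(\xi)\,W_1^L},\qquad f^*=\lambda^*f_{\theta_0+\kappa\xi},$$
$$T=\{r\lambda^*f_{\theta_0+\kappa\xi'}:\ r\ge r_0,\ |\xi'-\xi|\le\eta\}.$$
By (2.2), every member $f$ of $T$ satisfies $|f/(rg)-1|\le\varepsilon$ on $G$.

The set $T$ is closed in $\mathcal F_{k,L}$. Indeed, $r$ is bounded along any convergent sequence, since otherwise a subsequence would diverge in probability on $B_0$, and $\xi'$ ranges over a compact set. By Lemmas 4.1 and 4.2, the points with $r>r_0$ and $|\xi'-\xi|<\eta$ are interior points of $T$ in $\mathcal F_{k,L}$.

*Leaving the tube.* Given a curve from $f^*$, let $\tau$ be the largest time up to which it stays in $T$. Its coordinates $r(t)$ and $\xi'(t)$ are continuous on $[0,\tau]$. If $\tau<1$, then $f_\tau$ is not interior to $T$, so $r(\tau)=r_0$ or $|\xi'(\tau)-\xi|=\eta$.

In the second case, once $\kappa$ is small enough that $r_0\lambda^*\ge1$, Lemma 4.1 bounds the length from below by
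$$c\sqrt{r_0\lambda^*}\;\kappa\eta=c'\kappa^{-1/2},$$
where $c'>0$ does not depend on $\kappa$. Choose $\kappa$ so that this exceeds $D$. The second case is then impossible. ∎

### Proof of Corollary 4.1

The upper bound is immediate. For the lower bound, note that $\Lambda(g)\le\Lambda(\sigma(g))+\Lambda(\sigma(-g))$. Changing the sign of $g\neq0$ if necessary, we may assume $\Lambda(\sigma(g))\ge\Lambda(g)/2$.

Inscribe a polygon in the curve $r\mapsto\varphi(r\sigma(g))$, $r>0$, and rescale $g$ so that the outermost vertex is at $r=1$. Apply Theorem 4.1 with $r_0$ the scale of the innermost vertex and $D=\Lambda(g)$.

A curve of length at most $D$ from $f^*$ to $0$ must reach $r=r_0$, because $f_t>0$ on $G$ for $t\le\tau$. It therefore visits the scales of all the vertices in order. As $\varepsilon\to0$ and $G$ exhausts $\{g>0\}$, the chords between these visits, restricted to $G$, tend to the sides of the polygon, uniformly over such curves. Take the supremum over polygons. ∎

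### Proof of Theorem 4.2

*Step 1: digits.* Put $q=L-6$, so that $m=\beta^{2q}$. Let $h=|x_1|+|x_2|$ and $u_0=|x_1|/h$. The density of $u_0$ on $[0,1]$ is
$$\frac{2/\pi}{u^2+(1-u)^2}\in\Big[\frac2\pi,\frac4\pi\Big].$$
Let $I_j=[j/\beta,(j+1)/\beta]$ for $0\le j<\beta$. Let $\zeta$ be a continuous zigzag that maps each $I_j$ linearly onto $[0,1]$. Set $u_{t+1}=\zeta(u_t)$ and $j_t=\lfloor\beta u_t\rfloor$. Define $h'$, $u'_t$ and $j'_t$ in the same way from $(x_3,x_4)$.

Consider the open set where $h,h'>0$ and no $u_t$ or $u_t'$ with $t<q$ is a multiple of $1/\beta$. It has full measure. On it, define
$$i(x)=\sum_{t<q}(j_t+\beta j_t')\,\beta^{2t}\in\{0,\dots,m-1\}.$$
Each value of $i$ corresponds to a square of area $1/m$ for the independent pair $(u_0,u_0')$. Hence
$$\frac{0.4}m\le\mathbb P(i=j)\le\frac{1.7}m\qquad(0\le j<m).$$
Choose a compact subset $G$ of this open set with $\mathbb P(G^c)\le1/(20m)$. Then choose $\Gamma>1$ so large that, on $G$,
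$$\varphi\big(\tfrac12\Gamma^{1/2}h\big)-\varphi\big(\tfrac32\Gamma^{-1/2}h\big)\ge1,\qquad s\big(-\tfrac12\Gamma^{1/2}h\big)\le\frac1{20m}.\tag{A.1}$$

*Step 2: a network with $m$ scales.* We construct $g\in\mathcal F_{k-2,L-4}$ with $g=\Gamma^{i+1/2}h$ on $G$.

Layer 1 holds $\sigma(\pm x_1),\dots,\sigma(\pm x_4)$. For $0\le t<q$, layer $t+2$ holds the $\beta+1$ units
$$h,\qquad\sigma(hu_t-jh/\beta)\quad(0\le j<\beta),$$
and their primed counterparts. Linear combinations of these units give $h\chi(u_t)$ for every continuous $\chi$ that is linear on each $I_j$. In particular they give $hu_{t+1}$ and $h\,\delta_j(u_t)$, where $\delta_j(u)$ is the distance from $u$ to $I_j$.

Put $S_0=h$. For $0\le t<q$, layer $t+3$ also holds the $\beta^2$ units
$$\sigma\Big(\Gamma^{(j+\beta j')\beta^{2t}}S_t-K\big[h\,\delta_j(u_t)+h'\delta_{j'}(u'_t)\big]\Big),\qquad0\le j,j'<\beta,$$
and $S_{t+1}$ is their sum. If $K$ is large enough, only the unit $(j_t,j_t')$ is active on $G$. Thus $g=\Gamma^{1/2}S_q$ has the required values. It uses $q+2=L-4$ hidden layers, each of width at most $\beta^2+2\beta+2\le k-2$.

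*Step 3: the scales are crossed one at a time.* Take $f^*$ from Theorem 4.1 with $\varepsilon=1/2$, $r_0=\Gamma^{-m}$ and $D=\sqrt m$. Consider a curve from $f^*$ to $f$ of length $\ell<\sqrt m/2$.

Let $t_j$ be the first time at which $r(t)=\Gamma^{-j}$, if there is one, so that $t_0=0$. If $t_{j+1}$ exists, then $t_j<t_{j+1}$, and on $G\cap\{i=j\}$ we have
$$f_{t_j}\ge\tfrac12\Gamma^{1/2}h,\qquad f_{t_{j+1}}\le\tfrac32\Gamma^{-1/2}h .$$
This set has probability at least $0.35/m$. By (A.1),
$$\|\varphi(f_{t_j})-\varphi(f_{t_{j+1}})\|_2\ge\frac1{2\sqrt m}.$$
Reaching $r=\Gamma^{-j}$ therefore takes length at least $j/(2\sqrt m)$.

Now set $j=\lfloor2\ell\sqrt m\rfloor+1\le m$. The curve never reaches $\Gamma^{-j}$, so $\tau=1$ and $r(1)>\Gamma^{-j}$. In particular $f>0$ on $G$, so $f\ne0$. This proves $\operatorname{dist}_{k,L}(0,f^*)\ge\sqrt m/2$.

We also have $f\ge\frac12\Gamma^{1/2}h$ on $G\cap\{i\ge j\}$. Splitting the inputs into $G^c$, $G\cap\{i<j\}$ and $G\cap\{i\ge j\}$ gives
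$$\mathbb P_f(Y=-1)\le\frac1{20m}+\frac12\cdot\frac{1.7j}m+\frac1{20m}\le\frac jm\le\frac{2\ell}{\sqrt m}+\frac1m .$$
The same final bound is trivial when $\ell\ge\sqrt m/2$. Taking the infimum over curves proves (4.1). The upper bound on the radius is Theorem 3.1. ∎

### Proof of Proposition 4.1

Two extra units per layer suffice to compute $h=|x_1|$ alongside $f$. One extra layer then computes
$$f^{(r)}=\sigma(f+rh)-\sigma(f-rh)-r\sigma(h),$$
which is $f$ clipped to $[-rh,rh]$. We have $f^{(0)}=0$. As $r\to\infty$, the function $f^{(r)}$ tends almost surely to $f=\sigma(f)-\sigma(-f)$. After reparametrization this is a curve in $\mathcal F_{k+2,L+1}$ from $0$ to $f$.

Pointwise,
$$|\varphi(f^{(r)})-\varphi(f^{(r')})|\le|\varphi(rh)-\varphi(r'h)|,$$
so the curve has length at most $\Lambda(h)$. Since $\int_{\mathbb R}u^2s'(u)\,\mathrm du=\pi^2/3$, we have $\mathbb E[X_1^2s'(rX_1)]\le\min\{1/4,\ 2r^{-3}\}$. Therefore
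$$\Lambda(h)\le\int_0^2\frac{\mathrm dr}2+\int_2^\infty\sqrt2\,r^{-3/2}\,\mathrm dr=3 .\qquad∎$$
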